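# One Linear System Solves the Simplest Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

This note concerns the semidefinite program

$$\min\{\mathrm{tr}(CX) : MXM^T = B,\ X \succeq 0\},$$

where $B$ and $C$ are symmetric and $M$ has full row rank. Vanderbei and Yang solved it in closed form when it is feasible and its dual is strictly feasible. We give a shorter proof of their theorem. If $MN=I$ and $CN=M^TY$, and both problems are feasible, then a few lines of matrix multiplication show that $NBN^T$ is primal optimal and $Y$ is dual optimal. The formulas of Vanderbei and Yang are one way of writing the solution of this linear system. The system remains solvable when the dual is feasible but not strictly so.

**Key words:** semidefinite programming, explicit solution, right inverse.

**AMS Subject Classification:** Primary 90C22, Secondary 15A24.

## 1 Introduction.

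All matrices below are real. We write $\mathcal S^n$ for the symmetric matrices of order $n$, and $X\succeq0$ (or $X\succ0$) when $X\in\mathcal S^n$ is positive semidefinite (or positive definite).

Fix $C\in\mathcal S^n$, $B\in\mathcal S^m$ and an $m\times n$ matrix $M$, with $m\le n$. The *primal* problem, in the variable $X\in\mathcal S^n$, is

$$\begin{array}{rc}\text{minimize}&\mathrm{tr}(CX)\\ \text{subject to}&MXM^T=B\\ &X\succeq0.\end{array}\tag{1.1}$$

The *dual* problem, in the variables $Y\in\mathcal S^m$ and $Z\in\mathcal S^n$, is

$$\begin{array}{rc}\text{maximize}&\mathrm{tr}(BY)\\ \text{subject to}&M^TYM+Z=C\\ &Z\succeq0.\end{array}\tag{1.2}$$

The dual is *strictly feasible* if it has a feasible pair with $Z\succ0$.

Vanderbei and Yang [6, Theorem 3] gave explicit optimal solutions when $M$ has rank $m$, the primal is feasible and the dual is strictly feasible. They change coordinates by a QR-factorization, split $XZ=0$ into four block equations, solve three and check the fourth. They then factor the resulting matrices to see that they are semidefinite. After the same change of coordinates one can instead appeal to the Schur complement criterion, as is done for $M=[\,I\ \ 0\,]$ and $B=I$ in [5, Section III]. Wolkowicz [7] found explicit solutions for a different class of problems, with interval constraints.

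The proof given here replaces the quadratic condition $XZ=0$ by the linear condition $ZN=0$, where $N$ is a right inverse of $M$. The matrix $Z$ then inherits its semidefiniteness from any dual feasible point. The optimality argument needs no change of coordinates, block equations or Schur complement criterion. Blocks appear only when we match our solution with the formulas of [6], which are stated in terms of them.

The ingredients are classical. For $C\succeq0$, our linear system is the bordered system of Rao's theory of linear estimation [4]. The use of a one-sided inverse and its residual projection comes from the Gauss–Markov theorem, as presented by Pukelsheim [3]. In the same case, $M^TYM$ is the shorted operator of Krein [2] and Anderson [1]. What is offered here is their use in a short proof of the Vanderbei–Yang theorem, and no result from these sources is assumed. That proof occupies Sections 2 and 3. Section 4 is a supplement that removes strict feasibility.

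## 2 Duality.

We need only the standard weak duality test, whose proof we include.

**Theorem 1** *If $X$ is primal feasible, $(Y,Z)$ is dual feasible and $ZX=0$, then both are optimal.*

**Proof.** Any feasible $X'$ and $(Y',Z')$ satisfy

$$\mathrm{tr}(CX')-\mathrm{tr}(BY')=\mathrm{tr}\big((C-M^TY'M)X'\big)=\mathrm{tr}(Z'X')\ge0,$$

because $X'$ is a sum of matrices $xx^T$ and $x^TZ'x\ge0$. So no primal value lies below a dual value. When $ZX=0$, the values of $X$ and $(Y,Z)$ coincide. $\square$

## 3 The Solution from a Right Inverse.

The following hypotheses are in force in this section.

**Assumptions.**

1. $M$ has rank $m$.
2. The primal is feasible. In particular, $B\succeq0$.
3. The dual has a feasible pair $(Y_0,Z_0)$.

Suppose that an $n\times m$ matrix $N$ and an $m\times m$ matrix $Y$ satisfy

$$MN=I,\qquad CN=M^TY,\tag{3.1}$$

and put

$$X=NBN^T,\qquad Z=C-M^TYM.\tag{3.2}$$

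Then $X\succeq0$ and $MXM^T=B$, so $X$ is primal feasible. Also, $Y=N^TM^TY=N^TCN$ is symmetric, and hence so is $Z$. By (3.1),

$$ZN=CN-M^TY=0,$$

so $ZX=0$.

It remains to see that $Z\succeq0$. The matrix $F=I-NM$ satisfies $ZF=Z$ and $MF=0$. Since $Z-Z_0=M^T(Y_0-Y)M$, these two identities give

$$Z=F^TZF=F^TZ_0F\succeq0.$$

Theorem 1 now yields the following result.

**Theorem 2** *Under Assumptions 1–3, let $(N,Y)$ solve (3.1) and define $X$ and $Z$ by (3.2). Then $X$ is optimal for (1.1) and $(Y,Z)$ is optimal for (1.2).*

We now exhibit a solution of (3.1) in the notation of [6]. A QR-factorization gives $M=PJQ^T$, where $P$ is invertible, $J=[\,I\ \ 0\,]$ and $Q$ is orthogonal. Put $G=P^{-1}BP^{-T}$ and $H=Q^TCQ$. Partition $H$ so that $H_{11}$ is $m\times m$, and define

$$W=\begin{bmatrix}I\\-H_{22}^{-1}H_{12}^T\end{bmatrix},\qquad R=WGW^T,$$

$$S=H_{11}-H_{12}H_{22}^{-1}H_{12}^T,\qquad T=\begin{bmatrix}H_{12}H_{22}^{-1}H_{12}^T&H_{12}\\H_{12}^T&H_{22}\end{bmatrix}=H-J^TSJ.$$

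(If $m=n$, the empty blocks are omitted.) These $R$, $S$ and $T$ are the matrices of (4.30), (4.19) and (4.31) in [6].

**Theorem 3 (Vanderbei and Yang)** *Suppose that Assumptions 1–3 hold with $Z_0\succ0$. Then $H_{22}$ is invertible, and*

$$X=QRQ^T,\qquad Y=P^{-T}SP^{-1},\qquad Z=QTQ^T$$

*are optimal for (1.1) and (1.2).*

**Proof.** Let $K$ consist of the last $n-m$ columns of $Q$. Since $MK=0$, we have $H_{22}=K^TCK=K^TZ_0K\succ0$.

Take $N=QWP^{-1}$. From $JW=I$ and $HW=J^TS$ we get (3.1):

$$MN=PJWP^{-1}=I,\qquad CN=QJ^TSP^{-1}=M^TY.$$

Finally, $NBN^T=QRQ^T$ and $C-M^TYM=Q(H-J^TSJ)Q^T=QTQ^T$, so Theorem 2 applies. $\square$

The proof covers singular $B$ with no extra step, whereas the derivation of (4.29) in [6] passes through $G^{-1}$.

## 4 Solving the Linear System.

The factorization of $M$ is only one way to solve (3.1). The system can also be written directly in terms of the data:

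$$\begin{bmatrix}C&M^T\\M&0\end{bmatrix}\begin{bmatrix}N\\-Y\end{bmatrix}=\begin{bmatrix}0\\I\end{bmatrix}.\tag{4.1}$$

**Theorem 4** *If $M$ has rank $m$ and the dual is feasible, then (4.1) has a solution. If the dual is also strictly feasible, then the coefficient matrix is invertible.*

**Proof.** Let $(Y_0,Z_0)$ be dual feasible, and let $(u,w)$ lie in the kernel of the coefficient matrix. Then $Mu=0$ and $Z_0u=Cu=-M^Tw$, so $u^TZ_0u=0$. Since $Z_0\succeq0$, this forces $Z_0u=0$. Hence $M^Tw=0$, and so $w=0$.

Thus the columns of the right-hand side are orthogonal to the kernel. The coefficient matrix is symmetric, so they lie in its range. If $Z_0\succ0$, then $u=0$ as well, and the kernel is trivial. $\square$

By Theorems 2 and 4, Assumptions 1–3 alone ensure that both optima are attained and are given by (3.1) and (3.2). Since $B$ does not occur in (4.1), the same $N$ and $Y$ serve for every $B\succeq0$.

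As an illustration, take $M=a^T$ with $a\neq0$, and $B=1$. This gives the rank-one problem singled out in [6]:

$$\begin{array}{rc}\text{maximize}&y\\ \text{subject to}&C-yaa^T\succeq0.\end{array}$$

If it is strictly feasible, Cramer's rule applied to (4.1) gives the optimal value

$$y=-\det C\Big/\det\begin{bmatrix}C&a\\a^T&0\end{bmatrix}.$$

For $C\succ0$ this is the familiar $1/(a^TC^{-1}a)$.
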